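# A degree-counting proof of the equivalence between alternating Anderson–Richardson and GMRES

Claude

*Autonomous unpublished manuscript*

**Summary**

Lupo Pasini showed that, on a nonsingular linear system and in exact arithmetic, the alternating Anderson–Richardson method with full memory and nonzero relaxation parameters reproduces GMRES at every mixing step, as long as GMRES has not stagnated. We prove this theorem, including finite termination, by one short induction on the degree of a residual polynomial. No rank or dimension of a Krylov basis is needed. In the same setting, the argument also identifies every mixed iterate when GMRES does stagnate. With period $p$, the method converges if and only if GMRES never stagnates for $p$ consecutive steps before reaching the solution. Two of the three cases of the published stagnation theorem need a further hypothesis, which we determine.

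**KEYWORDS**

Anderson acceleration, GMRES, residual polynomial, Richardson iteration, stagnation

## 1 | INTRODUCTION

A Richardson sweep requires no inner products, which makes it attractive on parallel computers, but repeated sweeps may converge slowly or diverge. Pratapa, Suryanarayana, and Pask [1,2] proposed to insert an Anderson mixing [3] after every $p$ sweeps. The result is the *alternating Anderson–Richardson* (AAR) method. Its basic theoretical property is due to Lupo Pasini [4, Theorem 1]: if all iterates are stored and the generalized minimal residual method (GMRES) [5] does not stagnate, then each mixing returns the GMRES iterate with the same index. The purpose of this paper is to simplify the proof of that theorem.

The case $p=1$ goes back to Walker and Ni [6] and to Potra and Engler [7], and it was recently extended to sketched methods by Bucci and Durastante [8]. These proofs place the differences of the iterates inside a Krylov subspace and then compare dimensions. A further argument connects the growth of the dimension with the absence of stagnation. For general $p$ there is another difficulty, since the Krylov subspace can stop growing in the middle of a cycle. Accordingly, the proof in [4] has three stages: the first cycle, the intermediate cycles, and the last cycle. He [9] follows the same stages for alternating nonlinear GMRES, and He and Leveque [10] appeal to [4] for a shifted mixing schedule.

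We carry out the induction on polynomials instead of vectors. Polynomials of degrees $0,1,\ldots,k$ span all polynomials of degree at most $k$, whether or not the corresponding vectors are independent. Therefore the dimension argument disappears, and the three stages become one.

The ingredients are not new. Residual polynomials are standard for GMRES [11] and for vector extrapolation, and the first cycle of AAR is an instance of the equivalence between reduced rank extrapolation and minimal residual methods studied by Sidi [12]. De Sterck, He, and Krzysik [13] use residual polynomials to show that Anderson acceleration cannot outperform full GMRES. Bases of polynomials of increasing degree appear in the work of Bollapragada, Scieur, and d'Aspremont [14], where the newest iterate is assumed to have a nonzero weight. The link between stagnation and a vanishing leading coefficient is in [7, Proposition 4.3], and leading coefficients of Richardson iterates are tracked in [9, Lemma 3.1]. Our contribution is to show that counting degrees suffices for the whole of AAR with full memory, including its termination and its behavior after stagnation. The results of [4] on truncated and augmented AAR are separate and are not treated here.

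Section 2 describes sweeps and mixings in the form that we need. Section 3 proves the equivalence theorem and then treats stagnation. Section 4 gives two examples, and Section 5 concludes. Arithmetic is exact throughout.

## 2 | STATIONARY RICHARDSON

Let $A$ be a nonsingular real or complex $n\times n$ matrix, and let $\mathbf x$ be the solution of

$$A\mathbf x=\mathbf b. \tag{1}$$

Fix an initial guess $\mathbf x^0$ and put $\mathbf r^0=\mathbf b-A\mathbf x^0$. A *Richardson sweep* with parameter $\gamma$ sends a vector $\mathbf v$ to $\mathbf v+\gamma(\mathbf b-A\mathbf v)$.

Let $\Pi_k$ be the set of polynomials $q(z)$ with $\deg q\le k$ and $q(0)=1$. For such a polynomial, define

$$\mathbf y(q)=\mathbf x-q(A)(\mathbf x-\mathbf x^0).$$

This is the unique vector with residual $q(A)\mathbf r^0$, and we say that $q$ *represents* it. A vector may have several representatives. The map $q\mapsto\mathbf y(q)$ preserves affine combinations, that is, linear combinations whose coefficients sum to one. Writing $q(z)=1-zu(z)$ gives $\mathbf y(q)=\mathbf x^0+u(A)\mathbf r^0$, so

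$$\mathbf y(\Pi_k)=\mathbf x^0+\operatorname{span}\{\mathbf r^0,A\mathbf r^0,\ldots,A^{k-1}\mathbf r^0\}=\mathbf x^0+\mathcal K_k(A,\mathbf r^0).$$

A sweep multiplies the residual by $I-\gamma A$. Thus it acts as

$$\mathbf y(q)\longmapsto \mathbf y\big((1-\gamma z)\,q\big), \tag{2}$$

and for $\gamma\ne0$ it raises the degree of the representative by exactly one.

### 2.1 | Anderson mixing

Given iterates $\mathbf x^0,\ldots,\mathbf x^k$, let $X_k=[\mathbf x^1-\mathbf x^0,\ldots,\mathbf x^k-\mathbf x^{k-1}]$. Anderson mixing with full memory selects the vector of the form $\mathbf x^k-X_k\mathbf g$ with the smallest residual norm. These vectors form the affine hull of the iterates, so the mixed iterate is

$$\overline{\mathbf x}^k=\underset{\mathbf v\in\operatorname{aff}\{\mathbf x^0,\ldots,\mathbf x^k\}}{\operatorname{argmin}}\ \|\mathbf b-A\mathbf v\|_2 . \tag{3}$$

The formulation based on the differences $\mathbf x^i-\mathbf x^0$ searches the same set. Since $A$ is nonsingular, $\overline{\mathbf x}^k$ is unique even when $\mathbf g$ is not.

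## 3 | AAR METHOD

Fix a period $p\ge1$ and nonzero relaxation parameters $\omega$ and $\beta_k$. *Full AAR* is the iteration

$$\mathbf x^{k+1}=\begin{cases}\mathbf x^k+\omega\,(\mathbf b-A\mathbf x^k), & p\nmid k,\\[2pt] \overline{\mathbf x}^k+\beta_k(\mathbf b-A\overline{\mathbf x}^k), & p\mid k,\end{cases}\qquad k=0,1,\ldots \tag{4}$$

Since $\overline{\mathbf x}^0=\mathbf x^0$, the first step is an ordinary sweep, as in the analysis in [4]. (The initialization of the pseudocode there omits the factor $\beta_0$ in front of $\mathbf b$.)

### 3.1 | Comparison between GMRES and AAR

Full GMRES, started from the same $\mathbf x^0$, produces the unique minimizers

$$\mathbf x_G^k=\underset{\mathbf v\in\mathbf y(\Pi_k)}{\operatorname{argmin}}\ \|\mathbf b-A\mathbf v\|_2 . \tag{5}$$

The *grade* $\nu$ is the least degree of a nonzero polynomial $\mu$ with $\mu(A)\mathbf r^0=0$. Such a polynomial of least degree has $\mu(0)\neq0$, since otherwise we could cancel a factor $A$. It can therefore be scaled to lie in $\Pi_\nu$, which gives the familiar fact

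$$\mathbf x_G^k=\mathbf x\quad\Longleftrightarrow\quad k\ge\nu. \tag{6}$$

The *stagnation index* [7] is $\eta_G=\min\{k\ge0:\mathbf x_G^k=\mathbf x_G^{k+1}\}$. We have $\eta_G\le\nu$, and we say that GMRES *does not stagnate* if $\eta_G=\nu$.

**Theorem 1.** *Apply full AAR with period $p$ and nonzero relaxation parameters to the nonsingular system (1). Let $\ell\ge0$ satisfy $(\ell-1)p\le\eta_G$ or, more generally,*

$$\mathbf x_G^k\ne\mathbf x_G^{k-1}\qquad\text{for } k=p,2p,\ldots,(\ell-1)p. \tag{7}$$

*Then*

$$\overline{\mathbf x}^{\ell p}=\mathbf x_G^{\ell p}.$$

*In particular, if GMRES does not stagnate and $(\ell-1)p<\nu\le\ell p$, then $\overline{\mathbf x}^{\ell p}=\mathbf x_G^{\nu}=\mathbf x$.*

*Proof.* We show by induction that, for $k\le\ell p$, the iterate $\mathbf x^k$ has a representative $q_k$ of degree exactly $k$. Take $q_0=1$, and suppose that $q_0,\ldots,q_k$ have been found.

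They form a basis of the polynomials of degree at most $k$, and $\sum c_iq_i$ takes the value $\sum c_i$ at $0$. Their affine hull is therefore $\Pi_k$. Hence (3) and (5) minimize over the same set, and

$$\overline{\mathbf x}^k=\mathbf x_G^k .$$

If $k=\ell p$, this is the assertion.

If $k<\ell p$, the next sweep starts from a vector with a representative of degree exactly $k$. This is clear if it starts from $\mathbf x^k$. Otherwise $k$ is one of the indices in (7), and the sweep starts from $\mathbf x_G^k\in\mathbf y(\Pi_k)$. This vector is not in $\mathbf y(\Pi_{k-1})$, because it would then also be the minimizer $\mathbf x_G^{k-1}$. In both cases, (2) supplies $q_{k+1}$.

The last statement follows from (6). □

*Remark 1.* Theorem 1 contains [4, Theorem 1]. That result asserts the equality for $\ell p\le\eta_G$, the equality for $\ell p\le\nu$ when GMRES does not stagnate, and the final statement above. Formula (14) of [4] joins the two ranges with the word "or". The second range has to be read as referring to the case without stagnation, in agreement with [4, Remark 2]. Example 1 below shows that the equality can fail there otherwise.

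*Remark 2.* Beyond the definitions, the proof uses only (2) and (6). It dispenses with the following parts of the earlier arguments.

- **Independence of the iterate differences.** The proofs in [4,6–9] identify the search space with a Krylov subspace through its dimension. Here $X_k$ may have any rank. This step of the earlier proofs is not a formality: in [4], full rank is inferred from $\ell p\le\nu$, and Example 1 shows that this inequality alone is insufficient.
- **Separate arguments for the first and last cycles.** The dimension of $\mathcal K_k(A,\mathbf r^0)$ stops growing at $k=\nu$, but degrees do not. The grade never enters our induction.
- **Formulas for the mixing and normalization of the parameters.** We need neither the least squares coefficients nor projectors, and all nonzero values of $\omega$ and $\beta_k$ are treated at once.

The same count describes what happens when (7) fails. Let

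$$\sigma(k)=\min\{j\ge0:\mathbf x_G^j=\mathbf x_G^k\}$$

be the first index at which GMRES attains its $k$th iterate. The sets in (5) are nested and the minimizers are unique. Hence, for $0\le j\le k$,

$$\mathbf x_G^k\in\mathbf y(\Pi_j)\quad\Longleftrightarrow\quad\mathbf x_G^j=\mathbf x_G^k\quad\Longleftrightarrow\quad\sigma(k)\le j. \tag{8}$$

It follows that $\mathbf x_G^k$ has a representative of degree exactly $\sigma(k)$. It also follows that $\sigma(k+1)$ equals either $\sigma(k)$ or $k+1$, so $\sigma$ is nondecreasing.

**Theorem 2.** *Apply full AAR with period $p$ and nonzero relaxation parameters to the nonsingular system (1). Define*

$$d_0=0,\qquad d_{\ell+1}=\sigma(d_\ell)+p .$$

*Then $\overline{\mathbf x}^{\ell p}=\mathbf x_G^{d_\ell}$ for every $\ell\ge0$, whether or not GMRES stagnates.*

*Proof.* Since $d_1>d_0$ and $\sigma$ is nondecreasing, the sequence $d_\ell$ is nondecreasing. We show by induction that $\mathbf x^0,\ldots,\mathbf x^{\ell p}$ have representatives whose set of degrees is $\{0,\ldots,d_\ell\}$. This is clear for $\ell=0$.

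If it holds for $\ell$, these representatives have affine hull $\Pi_{d_\ell}$, as in the proof of Theorem 1. Hence $\overline{\mathbf x}^{\ell p}=\mathbf x_G^{d_\ell}$. This vector has a representative of degree $s=\sigma(d_\ell)$. By (2), the next $p$ sweeps contribute the degrees $s+1,\ldots,s+p$. Since $s\le d_\ell\le s+p=d_{\ell+1}$, the set of degrees becomes $\{0,\ldots,d_{\ell+1}\}$. □

*Remark 3.* Theorem 2 settles the three cases of [4, Theorem 2].

Case 3 there assumes $\eta_G=(\ell-1)p$ and $\mathbf x_G^{(\ell-1)p}=\mathbf x_G^{\ell p}$. Then $\sigma(k)=k$ for $k\le(\ell-1)p$, and $\sigma(\ell p)=(\ell-1)p$. Thus $d_{\ell-1}=(\ell-1)p$ and $d_s=\ell p$ for all $s\ge\ell$. We obtain $\overline{\mathbf x}^{sp}=\mathbf x_G^{(\ell-1)p}$ for all $s\ge\ell-1$, as asserted in [4].

Case 1 assumes $\eta_G=(\ell-1)p$ and $\mathbf x_G^{(\ell-1)p}\ne\mathbf x_G^{\ell p}$. Case 2 assumes $(\ell-1)p<\eta_G<\ell p$ and $\mathbf x_G^{\ell p}\ne\mathbf x_G^{(\ell+1)p}$. Both conclude that $\overline{\mathbf x}^{sp}=\mathbf x_G^{sp}$ for all $s\ge\ell$, and Theorem 1 covers the smaller values of $s$. Equality for all $s$ holds if and only if

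$$\sigma\big((s+1)p\big)\le\sigma(sp)+p\qquad\text{for all } s\ge0. \tag{9}$$

Indeed, if $\overline{\mathbf x}^{sp}=\mathbf x_G^{sp}$, then $\sigma(d_s)=\sigma(sp)$, so $\overline{\mathbf x}^{(s+1)p}=\mathbf x_G^{\sigma(sp)+p}$. By (8), this equals $\mathbf x_G^{(s+1)p}$ exactly when the inequality in (9) holds for $s$.

Condition (9) is satisfied, for instance, if $\mathbf x_G^k\ne\mathbf x_G^{k-1}$ at every positive multiple $k\le\nu$ of $p$. It does not follow from the hypotheses of Case 1 or Case 2, and Section 4 shows that both cases are false as printed.

### 3.2 | Convergence analysis for full AAR

Although the iteration indices of the two methods can drift apart, the qualitative conclusion of [4, Remark 3] is valid: stagnations shorter than the period do not prevent convergence. The next result proves this together with its converse. For $p=1$ it gives the convergence criterion of Potra and Engler [7].

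**Theorem 3.** *Apply full AAR with period $p$ and nonzero relaxation parameters to the nonsingular system (1), and let*

$$j_*=\min\{j\ge0:\mathbf x_G^j=\mathbf x_G^{j+p}\}\le\nu .$$

*Then $\overline{\mathbf x}^{\ell p}=\mathbf x_G^{j_*}$ for all $\ell\ge j_*$. The iterates converge to $\mathbf x$ if and only if $j_*=\nu$, and in that case they reach $\mathbf x$ in finitely many steps.*

*Proof.* Put $s_\ell=\sigma(d_\ell)$, so that $\overline{\mathbf x}^{\ell p}=\mathbf x_G^{s_\ell}$. This sequence is nondecreasing, with $s_0=0$ and $s_{\ell+1}=\sigma(s_\ell+p)$. If $s_\ell\le j_*$, then $s_{\ell+1}\le\sigma(j_*+p)\le j_*$. If $s_\ell<j_*$, then $s_{\ell+1}>s_\ell$ by (8). Hence $s_\ell=j_*$ for all $\ell\ge j_*$.

If $j_*=\nu$, some mixing returns $\mathbf x$, and all later iterates equal $\mathbf x$. Suppose that $j_*<\nu$. Every iterate is a candidate in all later mixings, so its residual norm is at least $\|\mathbf b-A\mathbf x_G^{j_*}\|_2$. This is positive by (6). □

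## 4 | NUMERICAL EXAMPLES

The following examples can be checked by hand. They use a special case of the construction of Greenbaum, Pták, and Strakoš [15]. Let $\mathbf e_1,\ldots,\mathbf e_n$ be the standard basis, choose $\mathbf b$ with $b_n\neq0$, and define $A$ by

$$A\mathbf b=\mathbf e_1,\qquad A\mathbf e_i=\mathbf e_{i+1}\quad(1\le i<n).$$

The matrix $A$ maps a basis to a basis, so it is nonsingular. With $\mathbf x^0=0$ we have $A^k\mathbf r^0=\mathbf e_k$ for $1\le k\le n$. The $k$th GMRES residual is therefore $\mathbf b$ with its first $k$ entries replaced by zeros. Thus $\nu=n$, and for $1\le k\le n$ we have $\mathbf x_G^k=\mathbf x_G^{k-1}$ exactly when $b_k=0$. We take $p=2$ and $\omega=\beta_k=1$.

**Example 1 (delay).** Let $\mathbf b=(1,0,1,1)^T$. Then $\eta_G=1$ and $\mathbf x_G^2\ne\mathbf x_G^4$, so Case 2 of [4, Theorem 2] applies with $\ell=1$ and predicts $\overline{\mathbf x}^4=\mathbf x$. The actual residuals are as follows.

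| Vector | Residual |
|---|---|
| $\mathbf x^0$ | $(1,0,1,1)^T$ |
| $\mathbf x^1=\overline{\mathbf x}^2$ | $(0,0,1,1)^T$ |
| $\mathbf x^2=\mathbf x^3$ | $(-1,1,1,1)^T$ |
| $\mathbf x^4$ | $(-2,3,0,1)^T$ |
| $\overline{\mathbf x}^4$ | $(0,0,0,1)^T$ |

Thus $\overline{\mathbf x}^4=\mathbf x_G^3\ne\mathbf x$. This agrees with Theorem 2, which gives $(d_1,d_2,d_3)=(2,3,5)$ and hence $\overline{\mathbf x}^6=\mathbf x$. Note also that $X_4$ has a zero column although $4\le\nu$.

**Example 2 (failure after a recovery).** Let $\mathbf b=(1,1,0,1,0,0,1)^T$. Then $\eta_G=2$ and $\mathbf x_G^2\ne\mathbf x_G^4$, so Case 1 of [4, Theorem 2] applies with $\ell=2$ and predicts $\overline{\mathbf x}^8=\mathbf x$. However, $\mathbf x_G^4=\mathbf x_G^6$ and $j_*=4<7=\nu$. By Theorem 3, full AAR never reaches the solution. It passes the first stagnation and is stopped by the second.

## 5 | CONCLUSIONS AND FUTURE DEVELOPMENTS

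The equivalence between full AAR and GMRES follows from counting degrees. A sweep with a nonzero parameter raises the degree by one. A mixing of iterates with degrees $0,\ldots,d$ returns $\mathbf x_G^d$, whose least representative has degree $\sigma(d)$. These facts determine all mixed iterates, with or without stagnation.

The argument depends on full memory and exact arithmetic. Once old iterates are discarded, the remaining polynomials need not have an affine hull of the form $\Pi_d$. In floating-point arithmetic, the size of a leading coefficient also matters. A quantitative version of the count, covering near stagnation, would be a natural next step.
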